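# THE SECOND ORDER PROPERTIES ATTAINABLE BY CONDITIONALLY POISSON MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

Many models for counts on a space-time lattice make each count Poisson given an intensity that depends on a latent process, on earlier counts, or on both. Each familiar model restricts the correlations that can accompany a given variance to mean ratio. We ask which restrictions hold for the whole class.

After the spectral density is divided by the mean, its geometric mean over temporal frequencies must be at least one at almost every spatial frequency. Our main result is a converse. Suppose this inequality holds with a uniform margin, and the temporal $L^p$ norm of the log spectrum is uniformly bounded for some $p>2$. Then, at every sufficiently large mean, a stationary conditionally Poisson model reproduces the ratio and all space-time correlations exactly. The model need not be ergodic. It can be taken mixing if the spectrum has a density that is bounded away from zero and lies in $L^q$ for some $q>1$.

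The exponent 2 cannot be lowered. Given enough overdispersion and a large enough mean, a spectral zero of the form $\exp(-|\omega|^{-\alpha})$ is attainable for $\alpha<1/2$. It is never attainable for $\alpha>1/2$. Among time series with a spectral density, equality in the geometric mean bound characterizes the linear self-exciting models.

## 1. Introduction

Counts of crimes, infections and similar events are commonly recorded by region and by period. They are usually overdispersed and correlated in both space and time, and a model is often judged by whether it reproduces these features. For Gaussian data this poses no existence problem, since every nonnegative definite function is the covariance of a Gaussian process. For counts, Poisson variation ties the variance to the mean and limits the correlation. In this manuscript we study how much of that limitation is unavoidable.

One tradition places all dependence in a latent process, as in Zeger (1988) and Aitchison and Ho (1989). Strong correlation then requires strong overdispersion. A second tradition feeds past counts back into the intensity. Its main example is the INGARCH model of Ferland et al. (2006) and Fokianos et al. (2009), a discrete relative of the self-exciting process of Hawkes (1971).

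Clark and Dixon (2018) combined the two in their spatially correlated self-exciting (SCSE) model. A main argument for the combination was its wider range of second order properties. At a variance to mean ratio of 2, they observed that the lag-one autocorrelation of an INGARCH(1,1) model lies between 0.5 and 0.707, while their model covers 0 to 0.707. They also noted that its spatial correlation is limited. This leaves open what could be gained from other links, longer memory, inhibition, feedback between sites or richer latent fields.

We allow all of these at once. For a time series the answer is short. Let $D$ be the variance to mean ratio, and let $\sigma^2$ be the fraction of the variance left unexplained by the best linear forecast. Assume there is a spectral density whose logarithm is in $L^p$ for some $p>2$. Then the ratio and the autocorrelation function belong to a conditionally Poisson model, at some mean, if and only if

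$$
D\sigma^2>1,\qquad\text{or}\qquad D\sigma^2=1\ \text{ and all autoregressive coefficients are nonnegative.}
$$

The necessity of $D\sigma^2\ge1$ is elementary. The work lies in the converse, which we prove for space-time lattices of any dimension. The obvious linear model can have negative intensities, and truncating it changes the correlations. This difficulty is real: without the condition on the log spectrum the converse is false, however large the mean and the overdispersion. We identify the second obstruction responsible and show that 2 is the critical exponent.

Section 2 defines the class and Section 3 states the results. Section 4 applies them to the SCSE model. Proofs are in the appendices.

## 2. General Model

Let $s\in\mathbb Z^d$ be a location and $t\in\mathbb Z$ a period. The case $d=0$ is a single time series. Let $Y(s,t)$ be a count and $\lambda(s,t)\ge0$ its intensity. Write $\mathcal F_t$ for the $\sigma$-field generated by the counts before time $t$ and the intensities up to and including time $t$.

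A **Poisson model** is a pair $(Y,\lambda)$, strictly stationary in space and time, such that

$$
Y(s,t)\mid\mathcal F_t\sim\mathrm{Pois}(\lambda(s,t)),\quad\text{independently over }s. \tag{1}
$$

We assume that $m=E[Y(s,t)]$ is positive and that the variance is finite. Nothing else is assumed about how the intensity arises. If (1) holds for larger $\sigma$-fields, for instance ones containing a latent field, then it holds as written. The model is **latent** if the counts are independent Poisson variables given the entire field $\lambda$.

Let $k\in[-\pi,\pi]^d$ be spatial frequency and $\omega\in[-\pi,\pi]$ temporal frequency, both regarded as points of a torus. The measures $dk$ and $d\omega$ are normalized to have mass one, and $z=e^{-i\omega}$. The **normalized spectrum** $G$ is defined by

$$
\mathrm{Cov}[Y(s,t),Y(0,0)]=m\int e^{i(s\cdot k+t\omega)}\,G(dk,d\omega).
$$

Its total mass is the variance to mean ratio $D$. Specifying $G$ is the same as specifying $D$ and all correlations.

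By a *spectrum* we mean any finite positive measure that is symmetric under $(k,\omega)\mapsto(-k,-\omega)$. We write $g$ for the density of its absolutely continuous part, and set

$$
S(k)=\int\log g(k,\omega)\,d\omega .
$$

A spectrum is **attainable at mean $m$** if it is the normalized spectrum of a Poisson model with that mean.

### 2.1. Conventional Models and Related Results

The class contains the stationary finite-variance versions of the Poisson log-normal, Poisson hidden Markov, INGARCH, log-linear and SCSE models. It also contains their negative binomial versions, since gamma mixing can be absorbed into $\lambda$.

The closest work on flexible correlation concerns particular constructions. Weiß et al. (2022) use a softplus link to obtain approximately the autocorrelations of an ARMA model, including negative ones. Jia et al. (2023) transform a Gaussian series to prescribed count marginals. Kuna et al. (2007) study the related realizability problem for correlation functions of point processes, without the requirement (1). Borichev et al. (2018) show that a sufficiently deep spectral zero forces a finitely valued stationary sequence to be periodic. The obstruction found here differs in that it excludes spectra of purely nondeterministic processes.

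In continuous time, Hawkes (1971) gave a self-exciting process and a latent process with the same spectrum. Jung and Lee (2026) study this ambiguity for several streams, and Petrillo (2026) determines when the two laws coincide. We know of no earlier converse theorem for the full class (1).

## 3. Attainable Second Order Properties

### 3.1. A Bound for All Models

**Proposition 1.** *Every Poisson model satisfies $S(k)\ge0$ for almost every $k$. Every latent model satisfies $g\ge1$ almost everywhere. Conversely, a spectrum with $g\ge1$ is attained by a latent model at every positive mean $m\ge2(D-1)$.*

The first assertion is a form of the Kolmogorov–Szegő prediction bound, and is analogous to Bode's sensitivity integral in control theory. Feedback can push the spectrum below the Poisson level at some frequencies, but it must then raise it at others.

By Jensen's inequality, every bounded $a\ge0$ satisfies

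$$
\int a\,dG\ \ge\ \int\exp\left\{\int\log a(k,\omega)\,d\omega\right\}dk. \tag{2}
$$

Let $\rho$ be the lag-one autocorrelation, and let $\rho_{sp}$ be the same-time correlation of two sites separated by $s\ne0$. Taking $a=|1-\rho z|^2$ and $a=1\pm\cos(s\cdot k)$ gives

$$
|\rho|\le\sqrt{1-1/D},\qquad |\rho_{sp}|\le1-1/D. \tag{3}
$$

### 3.2. Existence of Models

Our main result is the following converse.

**Theorem 1.** *Let $p>2$, $K<\infty$ and $\delta>0$. Let $G$ be a spectrum of mass $D$ such that, for almost every $k$,*

$$
S(k)\ge\delta,\qquad \int|\log g(k,\omega)|^p\,d\omega\le K. \tag{4}
$$

*(a) There is a constant $C=C(p,K,\delta)$ such that $G$ is attainable at every mean $m\ge CD$, by a model with $\lambda\le2m$.*

*(b) Suppose also that $G$ is absolutely continuous, that $g$ is bounded away from zero, and that $g\in L^q$ for some $q>1$. Then, for all sufficiently large $m$, the model can be taken to be a shift-equivariant function of an i.i.d. field. In particular it is mixing.*

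No smoothness of $g$ or summability of the correlations is required. Both parts allow long memory and negative correlations. Part (a) also allows spectral zeros and singular components, such as static site effects.

The constant $C$ does not depend on $d$. The linear dependence on $D$ cannot be improved. For $d=0$, take $g=2$ together with an atom of mass $D-2$ at $\pi$. Then $E[Y_0Y_1]\ge0$ forces $m\ge D-2$.

### 3.3. Self-Exciting Models as the Boundary

Let $d=0$, so that $S$ is a number, and suppose $S>-\infty$. Then $g=e^S|\Psi|^2$ for a unique outer function $\Psi\in H^2$ with $\Psi(0)=1$. The autoregressive coefficients $h_j$ are defined by

$$
1/\Psi(z)=1-\sum_{j\ge1}h_jz^j .
$$

**Proposition 2.** *Let $d=0$, let $G$ be absolutely continuous, and suppose $S=0$. Then $G$ is attainable at some mean if and only if all $h_j\ge0$. In that case $\sum h_j\le1$, the spectrum is attainable at every mean, and every model attaining it satisfies*

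$$
\lambda_t=m\Big(1-\sum_{j\ge1}h_j\Big)+\sum_{j\ge1}h_jY_{t-j}. \tag{5}
$$

The models (5) are known; see Kirchner (2016) and, for the critical case in continuous time, Brémaud and Massoulié (2001). Proposition 2 shows that their second order properties single them out among all Poisson models.

Combining the three results with $g=Df$ gives the criterion stated in the introduction.

**Corollary 1.** *Let an autocorrelation function have spectral density $f$, with $\log f\in L^p$ for some $p>2$. Put $\sigma^2=\exp\int\log f\,d\omega$. A Poisson time series with this autocorrelation function and variance to mean ratio $D$ exists, at some mean, if and only if either $D\sigma^2>1$, or $D\sigma^2=1$ and all $h_j\ge0$.*

The corollary covers all stationary ARMA and fractionally integrated ARMA autocorrelations, including noninvertible ones.

### 3.4. A Second Obstruction

Linear prediction theory requires only $\log g\in L^1$. One might therefore expect that the stronger assumption in (4) could be dropped. It cannot.

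**Theorem 2.** *For every Poisson model with $d=0$ there is a constant $C$ such that, for all sufficiently small $\ell>0$,*

$$
G([-\ell,\ell])\ \ge\ \exp\left\{-C\sqrt{\frac{\log(1/\ell)}{\ell}}\right\}.
$$

The theorem also applies to the series at any one site of a space-time model. The reason behind it is that a Poisson count is occasionally very large. A deep zero at frequency zero requires the surplus to be offset by later deficits. Since counts are nonnegative, this can happen only at a limited rate.

**Corollary 2.** *Let $d=0$ and $0<\alpha<1$. Let $G$ have density $g(\omega)=c\exp(-|\omega|^{-\alpha})$, with $c$ large enough that $S>0$. If $\alpha<1/2$, then $G$ is attainable at all sufficiently large means. If $\alpha>1/2$, it is attainable at no mean. In particular, Theorem 1(a) is false for every $p<2$.*

Indeed, $\log g\in L^p$ exactly when $p\alpha<1$, while $G([-\ell,\ell])\le c\exp(-\ell^{-\alpha})$.

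## 4. Self-Exciting Models for Burglaries

Consider the spatially stationary version of the model of Clark and Dixon (2018),

$$
\lambda(s,t)=W(s,t)+\eta Y(s,t-1)+\kappa\lambda(s,t-1),\qquad W(s,t)=e^{X(s)+\epsilon(s,t)}.
$$

Here $\eta,\kappa\ge0$ and $\eta+\kappa<1$. The field $X$ is stationary Gaussian, and $\epsilon$ is independent Gaussian white noise.

By (3), their upper limit of 0.707 at $D=2$ holds for every Poisson model. By Corollary 1, applied to AR(1) correlations, every $\rho$ with $|\rho|<1/\sqrt2$ is attainable at large means. Latent models reach only $|\rho|\le1/2$.

We can also say exactly when the normalized spectrum reveals the feedback. The field $W-E[W\mid X]$ is white. Write its variance as $cm$. With $z$ acting as the lag operator,

$$
\{1-(\eta+\kappa)z\}Y=W+(1-\kappa z)(Y-\lambda).
$$

The static term $E[W\mid X]$ contributes only a singular part to $G$, so

$$
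g(k,\omega)=\frac{|1-\kappa z|^2+c}{|1-(\eta+\kappa)z|^2}.
$$

By Proposition 1, a latent model with the same ratio and the same correlations at all lags exists, at some mean, if and only if

$$
c\ \ge\ \eta(2+2\kappa+\eta). \tag{6}
$$

Their INGARCH fit to the Chicago burglaries has $\eta\approx0.23$ and $\kappa\approx0.46$, and corresponds to $c=0$. These values imply $g(k,\pi)\approx0.75$, which no latent model can produce. Their SCSE fit has $\eta\approx0.055$ and $\kappa\approx0.35$, for which the threshold in (6) is about 0.15. We have not reanalyzed the data.

## 5. Discussion

The results separate two questions about a spectrum. Its minimum determines whether feedback is needed. Under the regularity in (4), and away from the boundary, its temporal geometric mean determines whether feedback can suffice.

There are several limitations. The necessary conditions hold at every mean, but Theorem 1 needs a large one, and its constant is not intended for numerical use. We do not characterize the attainable set at a fixed small mean. The model in Theorem 1(a) may be non-ergodic, and we prove mixing only under the assumptions of part (b). The boundary is classified only for time series with a spectral density. The endpoints $p=2$ and $\alpha=1/2$ remain open.

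## 6. Conclusion

For large means and spectra satisfying the integrability condition in (4), a uniformly strict prediction inequality suffices for the existence of a conditionally Poisson model. For time series with a spectral density, the linear self-exciting models are exactly the cases of equality. Below the integrability exponent 2, the unbounded tail of the Poisson distribution and the nonnegativity of counts impose a further restriction that linear prediction theory does not detect.

## References

Aitchison, J., Ho, C.H., 1989. The multivariate Poisson-log normal distribution. *Biometrika* 76, 643–653.

Borichev, A., Sodin, M., Weiss, B., 2018. Spectra of stationary processes on $\mathbb Z$. In: *50 Years with Hardy Spaces*. Birkhäuser, 141–157.

Borwein, P., Erdélyi, T., 1997. Littlewood-type problems on subarcs of the unit circle. *Indiana University Mathematics Journal* 46, 1323–1346.

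Brémaud, P., Massoulié, L., 2001. Hawkes branching point processes without ancestors. *Journal of Applied Probability* 38, 122–135.

Clark, N.J., Dixon, P.M., 2018. A class of spatially correlated self-exciting statistical models. arXiv:1805.08323.

de Leeuw, K., Kahane, J.-P., Katznelson, Y., 1977. Sur les coefficients de Fourier des fonctions continues. *Comptes Rendus de l'Académie des Sciences* 285, A1001–A1003.

Eskenazis, A., Nayar, P., Tkocz, T., 2018. Gaussian mixtures: entropy and geometric inequalities. *Annals of Probability* 46, 2908–2945.

Ferland, R., Latour, A., Oraichi, D., 2006. Integer-valued GARCH process. *Journal of Time Series Analysis* 27, 923–942.

Fokianos, K., Rahbek, A., Tjøstheim, D., 2009. Poisson autoregression. *Journal of the American Statistical Association* 104, 1430–1439.

Gluskin, E.D., 1989. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik* 64, 85–96.

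Hawkes, A.G., 1971. Spectra of some self-exciting and mutually exciting point processes. *Biometrika* 58, 83–90.

Jia, Y., Kechagias, S., Livsey, J., Lund, R., Pipiras, V., 2023. Latent Gaussian count time series. *Journal of the American Statistical Association* 118, 596–606.

Jung, J., Lee, K., 2026. Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428.

Kirchner, M., 2016. Hawkes and INAR($\infty$) processes. *Stochastic Processes and their Applications* 126, 2494–2525.

Kislyakov, S.V., 1999. Interpolation of $H^p$-spaces: some recent developments. *Israel Mathematical Conference Proceedings* 13, 102–140.

Kuna, T., Lebowitz, J.L., Speer, E.R., 2007. Realizability of point processes. *Journal of Statistical Physics* 129, 417–439.

Marton, K., 1986. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* 32, 445–446.

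Petrillo, G., 2026. When is a Hawkes process a Cox process? arXiv:2612.26908.

Šidák, Z., 1967. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association* 62, 626–633.

Sion, M., 1958. On general minimax theorems. *Pacific Journal of Mathematics* 8, 171–176.

Strassen, V., 1965. The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36, 423–439.

Weiß, C.H., Zhu, F., Hoshiyar, A., 2022. Softplus INGARCH models. *Statistica Sinica* 32, 1099–1120.

## Appendix A. Proof of Proposition 1

We write $x=(s,t)$ and begin with two facts used throughout.

**Projection.** Let $\phi$ be a centered white noise of variance $v>0$, jointly stationary with $Y$. Put $c(x)=E[Y(x)\phi(0)]$. Orthogonal projection gives $Y-m=v^{-1}c*\phi+Y'$, where $Y'$ is orthogonal to $\phi$ at all lags. Writing $\hat c(k,\omega)=\sum c(s,t)e^{-i(s\cdot k+t\omega)}$, we obtain

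$$
mG=v^{-1}|\hat c|^2\,dk\,d\omega+(\text{spectral measure of }Y'). \tag{A.1}
$$

**Limits.** Property (1) is equivalent to the identities

$$
E\left[F\left\{\prod_{s\in A}1\{Y(s,t)=n_s\}-\prod_{s\in A}e^{-\lambda(s,t)}\frac{\lambda(s,t)^{n_s}}{n_s!}\right\}\right]=0,
$$

where $A$ is finite and $F$ is a bounded continuous function of finitely many variables generating $\mathcal F_t$. It is therefore preserved by mixtures and by weak limits.

Suppose a process defined for $t\ge0$ is stationary in space, satisfies (1), and has bounded fourth moments. Extend it by zero to negative times. The Cesàro averages of the laws of its time shifts are tight. Any limit point is stationary, satisfies (1), and has the limiting first and second moments.**Proof of the proposition.** The residual $\xi=Y-\lambda$ is white with variance $m$. The coefficients $\psi(x)=E[Y(x)\xi(0)]/m$ vanish for $t<0$, and $\psi(s,0)=1\{s=0\}$. For almost every $k$, the transform $\hat\psi(k,\cdot)$ is thus an $H^2$ function of $z$ with value 1 at $z=0$. By (A.1) and Jensen's inequality for analytic functions,

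$$
g\ge|\hat\psi|^2,\qquad S(k)\ge\int\log|\hat\psi|^2\,d\omega\ge0.
$$

In a latent model, $\xi$ is orthogonal to $\lambda$ at all lags. Hence $\hat\psi=1$ and $g\ge1$.

The converse uses the standard random sinusoid. The case $D=1$ is i.i.d. Poisson. For $D>1$, draw $(k,\omega)$ from $(G-dk\,d\omega)/(D-1)$ and an independent uniform phase $\varphi$. Then take

$$
\lambda(s,t)=m+\sqrt{2m(D-1)}\cos(s\cdot k+t\omega+\varphi).\qquad\square
$$

## Appendix B. Proof of Theorem 1

We first construct a bounded feedback rule for an auxiliary i.i.d. noise, with output spectrum at most $g$. We then transfer the rule to Poisson counts and make the spectrum exact.

Several ideas are borrowed. Using Šidák's inequality to satisfy many linear constraints at once goes back to Gluskin (1989). Correlation inequalities for Gaussian mixtures appear in Eskenazis et al. (2018). Truncation by outer functions is standard in Hardy space interpolation (Kislyakov, 1999). The iteration in Lemma 4 is in the spirit of de Leeuw et al. (1977).

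### B.1. Preliminaries

We may assume $\delta\le1$. Choose $N$ with $KN^{1-p}\le\delta/2$, and put $g_0=e^{-\delta/4}\min(g,e^N)$. By (4), for some $K_0=K_0(p,K,\delta)$,

$$
g_0\le K_0,\qquad \int\log g_0\,d\omega\ge\delta/4\ \text{ for a.e. }k,\qquad \iint(\log^-g_0)^p\le K_0. \tag{B.1}
$$

Define $\theta$ by $1+2\theta=e^{\delta/8}$. Let the $\zeta(x)$ be i.i.d. copies of $\sqrt V\,Z$, where $Z$ is standard normal, $V=1+\theta+\theta T$, and $T$ is an independent standard exponential variable.

This law, denoted $\nu$, is the convolution of $N(0,1+\theta)$ with a Laplace law. It is symmetric and log-concave, with variance $e^{\delta/8}$. It satisfies $\log Ee^{r\zeta}\le2r^2$ for $|r|\le1$.

Let $H$ be the space of centered square-integrable functions of the field $\zeta$, and let $T_x$ denote the shifts on $H$. We identify $y\in H$ with the stationary field $y(x)=T_xy$. As the underlying field is i.i.d., $y$ has a spectral density $f_y$. Let $H_{\le0}$ and $H_{<0}$ be the subspaces of variables depending only on times $t\le0$ and $t<0$. We write $\|\cdot\|$ for the norm of $H$.

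A *filter* $\Delta$ has real coefficients and a bounded transform, and it acts on $H$ by convolution. We use the same symbol for a filter and its transform. Say that $\Delta$ has *size at most* $\beta$ if

$$
\sum_x\Delta(x)^2\le\beta\quad\text{and}\quad\sup_x|\Delta(x)|\le\beta .
$$

For such a filter, Chernoff's bound with parameter $\min(L,1)/(4\beta)$ gives

$$
P(|\Delta\zeta|>L)\le2\exp\{-\min(L,L^2)/(8\beta)\}. \tag{B.2}
$$

### B.2. A Causal Correction

**Lemma 1.** *Let $\Delta$ be a filter, let $L>0$, and suppose $\tau=P(|\Delta\zeta|>L)\le1/2$. There is $y\in H_{\le0}$ such that*

$$
|\Delta y|\le L\ \text{ a.s.},\qquad \|y-\zeta\|\le C\tau^{1/8},
$$

*where $C$ is an absolute constant. If $\zeta$ is instead standard Gaussian, there is also a $y\in H$ satisfying these two bounds and $f_y\le1$.*

*Proof.* Suppose first that $\Delta$ has finite support. Let $\Lambda$ be a cube containing $n$ space-time points, and extend vectors in $\mathbb R^\Lambda$ by zero. The set

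$$
A=\{w\in\mathbb R^\Lambda:\ |(\Delta*w)(x)|\le L\text{ for all }x\}
$$

is convex and symmetric. It is defined by $n'=n(1+o(1))$ nontrivial constraints, each of which fails under $\nu^\Lambda$ with probability at most $\tau$.

Šidák's (1967) inequality states that a centered Gaussian vector lies in a product of symmetric intervals with probability at least the product of the marginal probabilities. Apply it conditionally on the variances $V$. Each marginal probability is decreasing in these independent variances. Harris's inequality therefore gives

$$
\nu^\Lambda(A)\ge(1-\tau)^{n'} .
$$

Thus $Q=\nu^\Lambda(\cdot\mid A)$ has relative entropy at most $2\tau n'$ with respect to $\nu^\Lambda$.

Order $\Lambda$ so that time is nondecreasing. Following Marton (1986), construct $w\sim Q$ one coordinate at a time. At each step, maximally couple the conditional law of $w(x)$ with $\zeta(x)$, using an independent uniform variable. Pinsker's inequality and the chain rule for entropy give

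$$
n^{-1}\sum_xP(w(x)\ne\zeta(x))\le\sqrt{\tau n'/n}.
$$

Marginals of log-concave functions are log-concave. The density of $w(x)$ relative to $\nu$ is therefore even and nonincreasing in absolute value, so $Ew(x)^4\le E\zeta(x)^4$. By Cauchy–Schwarz,

$$
n^{-1}\sum_xE[w(x)-\zeta(x)]^2\le C(\tau n'/n)^{1/4}. \tag{B.3}
$$

Replace $w$ by $E[w\mid\zeta]$. This preserves (B.3) and membership in $A$. Each $w(x)$ is now a centered function of the noise up to the time of $x$. Set

$$
y_\Lambda=n^{-1}\sum_xT_{-x}w(x)\in H_{\le0}.
$$

Then $\Delta y_\Lambda=n^{-1}\sum_xT_{-x}(\Delta*w)(x)$, so $|\Delta y_\Lambda|\le Ln'/n$. By convexity, $\|y_\Lambda-\zeta\|^2$ obeys the bound in (B.3). Any weak limit point as the cube grows has the required properties.

In the Gaussian case the same argument applies, and we may then replace $w$ by the Euclidean projection of $\zeta_\Lambda$ onto $A$. This only decreases the left side of (B.3). The projection is odd and 1-Lipschitz. The Gaussian Poincaré inequality therefore gives $\mathrm{Cov}(w)\preceq I$. For every finitely supported filter $c$,

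$$
\|cy_\Lambda\|^2\le\frac{1+o(1)}n\sum_xE[(c*w)(x)^2]\le(1+o(1))\sum_xc(x)^2 .
$$

Hence $f_y\le1$ in the limit.

For general $\Delta$, apply the result to its Fejér means $\Delta^{(j)}$. Their coefficients are smaller in absolute value, so their tail probabilities are at most $\tau$. The operators $\Delta^{(j)}$ and their adjoints converge strongly on $H$. If the corresponding $y^{(j)}$ converge weakly to $y$ along a subsequence, then $\Delta^{(j)}y^{(j)}$ converges weakly to $\Delta y$. All the bounds survive. $\square$

### B.3. Bounded Feedback

**Lemma 2.** *There are $L=L(p,K,\delta)$ and $u\in H_{<0}$ such that $|u|\le L$ and $f_{u+\zeta}\le g_0$.*

*Proof.* Constants below depend only on $p,K,\delta$. Fix a continuous symmetric weight $a_0\ge0$ with $\iint a_0g_0=1$. We first find $u\in H_{<0}$ satisfying

$$
|u|\le L,\qquad\iint a_0f_{u+\zeta}\le1, \tag{B.4}
$$

with $L$ independent of $a_0$.

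*Step 1: the linear rule.* Put

$$
b(k)=\int a_0g_0\,d\omega,\qquad a=a_0+c_0(1+b(k)),
$$

where $1+2c_0K_0=e^{\delta/16}$. Then $a$ is bounded above and away from zero, and

$$
\iint ag_0\le e^{\delta/16},\qquad \int ag_0\,d\omega\le(1+c_0K_0)(1+b(k)).
$$

Let $\bar a(k)=\exp\int\log a\,d\omega$. Jensen's inequality and (B.1) give

$$
\bar a(k)\le e^{-\delta/4}\int ag_0\,d\omega .
$$

For each $k$, let $B_0$ be the outer function of $z$ with $|B_0|^2=\bar a/a$ and value 1 at $z=0$. Then $|B_0|^2\le(1+c_0K_0)/c_0$. With the notation $\|y\|_a^2=\iint af_y$, we have

$$
\|B_0\zeta\|_a^2=e^{\delta/8}\int\bar a\,dk\le e^{-\delta/16}. \tag{B.5}
$$

The feedback $(B_0-1)\zeta$ is in general unbounded. We split it into pieces that can be corrected separately.

*Step 2: the pieces.* For $n\ge1$, let

$$
e_n(k)=\int(\log a-2^n)_+\,d\omega .
$$

Where $e_n(k)>1$, put $B_n=B_0$. Where $e_n(k)\le1$, let $B_n$ be the outer function of $z$ with

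$$
|B_n|^2=e^{e_n(k)}\min(1,e^{2^n}/a)
$$

and value 1 at $z=0$. Symmetry of $a$ makes all these filters real. Since $a$ is bounded, $B_n=1$ for large $n$. The filters $\Delta_n=B_n-B_{n+1}$, $n\ge0$, use only strictly earlier times, and they sum to $B_0-1$.

If $e_{n+1}(k)>1$, then $\Delta_n=0$ at that $k$. Otherwise $\bar a(k)\le\exp(2^{n+1}+1)$, and this number bounds both $a|B_n|^2$ and $a|B_{n+1}|^2$. Hence

$$
a|\Delta_n|^2\le4\exp(2^{n+1}+1). \tag{B.6}
$$

We next bound the size of $\Delta_n$. For $n\ge1$, write $B_n=1+\sum_{j\ge1}b_j(k)z^j$. Suppose $e_n(k)\le1$. Parseval's identity gives

$$
\sum_j|b_j(k)|^2\le e^{e_n(k)}-1\le2e_n(k).
$$

The classical inequality of F. Wiener states that an analytic function $\sum c_jz^j$ bounded by one on the disk has $|c_j|\le1-|c_0|^2$ for $j\ge1$. Applied to $e^{-e_n(k)/2}B_n$, it gives $|b_j(k)|\le2e_n(k)$.

If $e_n(k)>1$, both quantities are at most $Ce_n(k)$, because $B_0$ is uniformly bounded. Integrating over $k$ shows that $B_n-1$ has size at most $C\int e_n\,dk$.

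Now $\log^+a\le\log^+(ag_0)+\log^-g_0$, and $(\log^+r)^p\le Cr$. Therefore $\iint(\log^+a)^p\le C$, and $\int e_n\,dk\le C2^{-n(p-1)}$. It follows that

$$
\Delta_n\text{ has size at most }C2^{-n(p-1)},\qquad n\ge0. \tag{B.7}
$$

*Step 3: correction.* Let $L_n=L_02^{-n(p-2)/2}$ with $L_0\ge1$. These numbers are summable because $p>2$. By (B.2) and (B.7),

$$
P(|\Delta_n\zeta|>L_n)\le2\exp(-cL_02^n).
$$

For large $L_0$, Lemma 1 supplies $y_n\in H_{\le0}$ with

$$
|\Delta_ny_n|\le L_n,\qquad\|y_n-\zeta\|\le C\exp(-cL_02^n/8).
$$

Set $u=\sum_n\Delta_ny_n\in H_{<0}$. Then $|u|\le L:=\sum_nL_n$, and

$$
u+\zeta=B_0\zeta+\sum_n\Delta_n(y_n-\zeta).
$$

By (B.5) and (B.6),

$$
\|u+\zeta\|_a\le e^{-\delta/32}+C\sum_{n\ge0}\exp(2^n-cL_02^n/8).
$$

The right side is at most one for a sufficiently large $L_0$ that does not depend on $a_0$. This proves (B.4).

*Step 4: one rule for all weights.* The set $\{u\in H_{<0}:|u|\le L\}$ is convex and weakly compact. The functional $\iint a_0f_{u+\zeta}$ is convex and weakly lower semicontinuous in $u$. It is linear and continuous in $a_0$.

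Sion's (1958) minimax theorem therefore allows us to interchange the minimum over $u$ and the supremum over normalized weights. A single $u$ satisfies (B.4) for all of them, which means that $f_{u+\zeta}\le g_0$. $\square$

### B.4. Transfer to Poisson Counts

Poisson noise depends on the intensity, so it is not i.i.d. once feedback is present. We handle this by writing it as a conditional expectation of $\zeta$.

**Lemma 3.** *There is $m_1=m_1(\delta)$ with the following property. Let $X$ be a centered stationary field with $|X|\le L'$ and spectral measure $G_X$. If $m\ge m_1$ and $L+L'\le\theta\sqrt m/2$, there is a Poisson model with mean $m$, with $\lambda\le2m$, and with normalized spectrum*

$$
G_X+G_1,\qquad 0\le G_1\le g_0\,dk\,d\omega .
$$

*Proof.* Let $\bar\lambda=(1+\theta/2)m$ and $\xi_m=(\mathrm{Pois}(\bar\lambda)-\bar\lambda)/\sqrt m$. We claim that, for large $m$,

$$
E(\pm\xi_m-r)_+\le E(\zeta(0)-r)_+\qquad\text{for all }r\ge0.
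$$

The right side is at least $ce^{-r/c}$ for some $c>0$, because $\nu$ has a Laplace component. Every fixed exponential moment of $\xi_m$ is bounded uniformly in $m\ge1$. The claim therefore holds beyond some $r_0$ that is independent of $m$. On $[0,r_0]$, the left side converges uniformly to its value for $N(0,1+\theta/2)$, which is strictly smaller than the right side. This proves the claim.

Thus $\xi_m$ is smaller than $\zeta(0)$ in convex order. By Strassen's (1965) theorem, they have a coupling with $E[\zeta(0)\mid\xi_m]=\xi_m$.

For $\lambda\le\bar\lambda$ and a count $y$, add an independent $\mathrm{Pois}(\bar\lambda-\lambda)$ variable to $y$ and apply this coupling to the sum. This defines a probability kernel $J(\lambda,y,\cdot)$ with two properties. Its mean is $(y-\lambda)/\sqrt m$, and its mixture over $y\sim\mathrm{Pois}(\lambda)$ is $\nu$.

Starting at $t=0$, generate counts according to (1), conditionally on $X$ and the past, with

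$$
\lambda(x)=m+\sqrt m\,\{X(x)+\bar u(x)\}.
$$

Here $\bar u(x)$ is the integral of $u(x)$ over independent values of the earlier $\zeta(x')$. These have law $\nu$ at negative times and law $J(\lambda(x'),Y(x'),\cdot)$ otherwise. The recursion is well defined because $u\in H_{<0}$. It is stationary in space, and $0\le\lambda\le\bar\lambda$.

Now, given all of $(X,Y)$, draw the $\zeta(x)$ independently from these laws. Conditionally on $X$ and on all earlier counts and noises, the field $\zeta(\cdot,t)$ is i.i.d. with law $\nu$. Hence $\zeta$ is an i.i.d. field independent of $X$. For $t\ge0$, the construction gives

$$
W(x):=\frac{Y(x)-m}{\sqrt m}-X(x)=E[u(x)+\zeta(x)\mid X,Y].
$$

It follows that $E[W(x)\mid X]=0$. For every finitely supported $c$ on nonnegative times, Jensen's inequality and Lemma 2 give

$$
E\Big[\sum_xc(x)W(x)\Big]^2\le\iint|\hat c|^2g_0.
$$

Take a stationary limit of $(X,\lambda,Y)$ as in Appendix A. In the limit, $W$ is centered, is orthogonal to $X$ at all lags, and has spectral measure at most $g_0\,dk\,d\omega$. $\square$

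### B.5. Proof of Part (a)

Let $m\ge m_1$ satisfy $L+\sqrt{2D}\le\theta\sqrt m/2$. Since $D\ge1$, this holds whenever $m\ge C(p,K,\delta)D$.

Let $\mathcal C$ be the set of normalized spectra of Poisson models with mean $m$ and $\lambda\le2m$. Their laws form a convex, weakly compact set, on which the covariances are continuous and affine. Thus $\mathcal C$ is convex and weak-* compact. By the separation theorem, it suffices to find, for each continuous symmetric function $a$, some $G'\in\mathcal C$ with

$$
\int a\,dG'\le\int a\,dG.
$$

Write $a=a_0+a_*$, where $a_*=\min a$ is attained at $(k_*,\omega_*)$.

If $a_*\ge0$, apply Lemma 3 with $X=0$. Then $G'\le G$, which suffices.

If $a_*<0$, apply Lemma 3 with

$$
X(s,t)=\sqrt{2D}\cos(s\cdot k_*+t\omega_*+\varphi),
$$

where $\varphi$ is uniform. The measure $G_X$ has mass $D$ and is carried by zeros of $a_0$. So $G'=G_X+G_1$ has mass at least $D$, and

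$$
\int a\,dG'\le\int a_0\,dG_1+a_*D\le\int a\,dG.\qquad\square
$$

### B.6. Proof of Part (b)

**Lemma 4.** *Let $q>1$, and let $r\ge0$ be symmetric and in $L^q$. There is a centered, shift-equivariant function $X$ of an i.i.d. field with spectral density $r$ and $|X|\le C_q\|r\|_q^{1/2}$.*

*Proof.* First suppose that $r\le M$ and $\iint r\le v\le M$. Apply the Gaussian part of Lemma 1 with $\Delta=\sqrt r$ and bound $C\sqrt{v\log(2M/v)}$. The field $\Delta y$ has density $rf_y\le r$. For a large enough absolute constant $C$, the Gaussian tail bound gives

$$
\iint r(1-f_y)\le M(1-\|y\|^2)\le2M\|y-\zeta\|\le v/4.
$$

Repeat the construction on the remainder $r(1-f_y)$, using independent noise each time. The sum of the resulting fields has density $r$. It is bounded by

$$
C\sum_{j\ge0}\sqrt{4^{-j}v\log(2\cdot4^jM/v)}\le C'\sqrt{v\log(2M/v)}.
$$

In general, scale so that $\|r\|_q=1$. Split $r$ over the sets $\{r\le1\}$ and $\{2^{j-1}<r\le2^j\}$, $j\ge1$. On the $j$th set we may take $M=2^j$ and $v=2^{-(j-1)(q-1)}$. The resulting bounds are summable, so we add independent fields for the pieces. $\square$

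Write $\zeta=Z+Z'$, where $Z$ is an i.i.d. standard normal field and $Z'$ is centered and independent of $Z$. Put $u'=E[u\mid Z]$. This variable is bounded by $L$ and depends only on earlier times. Also $u'+Z=E[u+\zeta\mid Z]$ has spectral density at most $g_0$.

For large $m'$, let $\lambda'=m'+\sqrt{m'}\,u'$. Let $Y'(x)$ be the $\mathrm{Pois}(\lambda'(x))$ quantile at $\Phi(Z(x))$, where $\Phi$ is the normal distribution function. This is a Poisson model, and

$$
(Y'-m')/\sqrt{m'}=u'+Z+e.
$$

Given the earlier values of $Z$, the errors $e(\cdot,t)$ are independent and centered, so $e$ is white. Its variance tends to zero as $m'\to\infty$, because standardized Poisson quantiles converge to normal quantiles in $L^2$.

Recall that $g_0\le e^{-\delta/4}g$ and that $g$ is bounded away from zero. For large $m'$, the normalized spectral density $g'$ of $Y'$ therefore satisfies

$$
g'\le(\sqrt{g_0}+\|e\|)^2\le e^{-\delta/8}g.
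$$

Fix $0<\gamma<1$ with $\gamma\le(1-e^{-\delta/8})\operatorname{ess\,inf}g$, and take $m'=(1-\gamma)m$. Then

$$
r=g-(1-\gamma)g'-\gamma
$$

lies between $0$ and $g$. Let $X$ be an independent field with density $r$, given by Lemma 4. Its bound does not depend on $m$, so $\gamma m+\sqrt m\,X\ge0$ for large $m$.

Add to $Y'$ an independent latent model with this intensity. The sum is a Poisson model of mean $m$ and is a shift-equivariant function of an i.i.d. field. Its normalized spectral density is $(1-\gamma)g'+\gamma+r=g$. $\square$

## Appendix C. Proof of Proposition 2

Suppose a Poisson model attains $G$. In Appendix A we found $g\ge|\hat\psi|^2$ and $\int\log|\hat\psi|^2\,d\omega\ge0$. Since $S=0$, both are equalities. Thus $\hat\psi$ is outer and equals $\Psi$. As $G$ is absolutely continuous, the remainder in (A.1) vanishes, and

$$
Y_t-m=\sum_{j\ge0}\psi_j(Y_{t-j}-\lambda_{t-j}). \tag{C.1}
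$$

Inverting this triangular system on $0\le t\le n$ gives

$$
\lambda_n=\sum_{j=1}^nh_jY_{n-j}+V_n,
$$

where $V_n$ is finite and $\mathcal F_0$-measurable.

The event $\{\lambda_0>0\}$ has positive probability. On it, the path $Y_0=R$, $Y_1=\dots=Y_{n-1}=0$ has positive conditional probability given $\mathcal F_0$, for every integer $R\ge0$. Hence $h_nR+V_n\ge0$ for every such $R$, and $h_n\ge0$.

The function $1-\sum h_jr^j=1/\Psi(r)$ does not vanish on $[0,1)$, so $\sum h_j\le1$. Applying this summable filter to (C.1) gives (5).

Conversely, suppose all $h_j\ge0$. As above, $\sum h_j\le1$. Fix $m>0$ and run (5) from time zero, with the number $m$ in place of every earlier count. The intensities are nonnegative and have mean $m$. With $\xi=Y-\lambda$,

$$
Y_t-m=\sum_{j=0}^t\psi_j\xi_{t-j},\qquad E\xi_t^2=m.
$$

The covariances therefore converge to the required ones. Moreover, $E\xi_t^4=m+3E\lambda_t^2$ is bounded. Burkholder's inequality and $\sum\psi_j^2<\infty$ then bound $EY_t^4$. A stationary limit, as in Appendix A, attains $G$. $\square$

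## Appendix D. Proof of Theorem 2

We study the mean response to one very large count. The analytic estimate is of the kind used by Borwein and Erdélyi (1997) for power series with bounded coefficients. Here the coefficients are uniformly bounded only from below. Constants may depend on the model.

**The response.** Choose $0<a<b$ such that $P(a\le\lambda_0\le b)>0$. For a large integer $R$, put

$$
\phi_t=1\{a\le\lambda_t\le b\}\left(\frac{1\{Y_t=R\}}{e^{-\lambda_t}\lambda_t^R/R!}-1\right).
$$

This is a martingale difference sequence with $\phi_t\ge-1$. Its variance $v$ is at most $R!\,e^ba^{-R}$, so $\log v\le CR\log R$.

The numbers $c_j=E[Y_j\phi_0]$ satisfy

$$
c_j=0\ \ (j<0),\qquad c_0\ge R/C,\qquad c_j\ge-m\ \ (j\ge1).
$$

The last inequality uses $Y_j\ge0$. By (A.1), the function $F(z)=\sum c_jz^j$ belongs to $H^2$, and on the unit circle

$$
|F|^2\le mv\,g. \tag{D.1}
$$

**A growth bound.** For large $R$ we have $c_0\ge4m$. At $r=1-2m/c_0$, the coefficient bounds give $(1-r)F(r)\ge m$. On the other hand, $(1-r)F(r)\to0$ as $r\uparrow1$, because $F\in H^2$.

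Let $r$ now be the largest solution of $(1-r)F(r)=m$ in $[0,1)$, and put $\varrho=1-r$. Then $r\ge1/2$ and $\varrho\le C/R$.

Since $|c_j|\le c_j+2m$, we have $\sum|c_j|x^j\le3m/(1-x)$ for $r\le x<1$. Consequently,

$$
|F(z)|\le\frac{3m}{\min(\varrho,1-|z|)},\qquad |z|<1. \tag{D.2}
$$

**A bound near $z=1$.** Let $I$ be the arc $|\omega|\le\ell$, and write $G(I)=De^{-M}$. Proposition 1 ensures that $M$ is finite. Let $w(z)$ be the harmonic measure of $I$ seen from $z$.

The function $\log|F|^2$ is at most the Poisson integral of its boundary values. The Poisson kernel is at most $2/(1-|z|)$. Apply Jensen's inequality separately on $I$ and on its complement. Using (D.1) and $w^{-w}(1-w)^{-(1-w)}\le2$, we obtain

$$
|F(z)|^2\le\frac{4mvD}{1-|z|}\,e^{-Mw(z)}. \tag{D.3}
$$

For $|z-1|\le\ell/2$, we have $w(z)\ge c$ for an absolute constant $c>0$.

**Comparison.** Consider the circle $z=r+\varrho e^{i\varphi}$. On it,

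$$
1-|z|\ge\tfrac12(1-|z|^2)=2r\varrho\sin^2(\varphi/2)\ge\varrho\sin^2(\varphi/2).
$$

By (D.2), the quantity $\varrho\sin^2(\varphi/2)|F(z)|$ is at most $3m$ on the circle. By (D.3), it is at most $2\sqrt{mvD}\,e^{-cM/2}$ on the arc $|\varphi|\le\min\{\pi,\ell/(2\varrho)\}$. This arc has relative length

$$
\beta=\min\{1,\ell/(2\pi\varrho)\}.
$$

Apply the mean value inequality for $\log|F|$ on this circle. It is justified by taking smaller concentric circles, on which (D.2) supplies a common integrable upper bound. The mean of $\log\sin^2(\varphi/2)$ is $-\log4$, and $\varrho F(r)=m$. Hence

$$
\log m\le\log4+(1-\beta)\log(3m)+\beta\left\{\log(2\sqrt{mvD})-cM/2\right\}.
$$

Rearranging,

$$
M\le C\left(R\log R+\frac1\beta\right)\le C'\left(R\log R+\frac1{R\ell}\right).
$$

Taking $R=\lceil\{\ell\log(1/\ell)\}^{-1/2}\rceil$ gives $M\le C\sqrt{\log(1/\ell)/\ell}$ for small $\ell$. $\square$
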